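# A LAW OF ROBUSTNESS FOR GRAPH NEURAL NETWORKS WITH RANDOM NODE IDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random node IDs make message passing graph neural networks (GNNs) universal when no limit is placed on their steepness or size. We determine how much of this power a smooth network keeps. Fix the depth and the maximum degree, and consider a GNN with Gaussian IDs, Lipschitz constant $L$, and a sum readout of width $m$. We prove that it is no more expressive than the $K$-dimensional Weisfeiler–Leman test, where $K=\tilde O(m+Lm^{3/2})$. The bound does not depend on the number of nodes, the hidden widths, or the dimension of the IDs. We also prove that the trade-off $Lm^{3/2}$ is optimal up to logarithmic factors. In particular, a scalar readout needs $L=\tilde\Theta(n)$ to separate $n$-node Cai–Fürer–Immerman graphs, although $L=O(\sqrt{\log n})$ suffices if the Gaussian IDs are replaced by random signs.

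## 1 INTRODUCTION

Graph neural networks (GNNs) represent a graph by passing messages along its edges and then pooling over its nodes (Gilmer et al., 2017). Their power is usually measured against the Weisfeiler–Leman (WL) hierarchy, and plain message passing stays at its bottom level (Xu et al., 2019; Morris et al., 2019). Independent noise in the node attributes changes this. The noise serves as a random node ID, and the model becomes universal on graphs of any fixed size (Sato et al., 2021; Abboud et al., 2021).

The universality theorems allow the network to react to the noise as sharply as it needs to. The paper *On the Effect of Input Perturbations for Graph Neural Networks* (Anonymous) asked what a smooth network can do with random IDs. It showed that the two classes of an accurately computed classifier must be $\Omega(\sqrt n)$ apart in a transport distance. That bound assumes approximability by polynomials and a lower bound on the averaged gradient at every node. It therefore does not cover networks whose output suppresses the noise, and it does not locate smooth networks in the WL hierarchy.

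Our goal is to locate them, assuming only an upper bound on first derivatives. Let $m$ be the dimension of the pooled vector. Let $L$ be the Lipschitz constant of that vector in one attribute, times the Lipschitz constant of the readout. At fixed depth and degree, we find that

$$\text{WL dimension of the task}\ \lesssim\ m+L\,m^{3/2},$$

up to logarithmic factors, and that neither exponent in $Lm^{3/2}$ can be lowered.

The intuition is as follows. A node uses IDs to make discrete decisions, such as which of two neighbors comes first. By Gaussian isoperimetry, a Lipschitz function is undecided on a definite fraction of its inputs. Once there are enough undecided nodes, they blur every arithmetic pattern in the pooled sum. What survives is determined by the counts of small subgraphs.

Our contributions are the following.

- We prove the law above for all pairs of graphs, of all sizes, with any hidden width and any ID dimension (Theorem 1). We extend it to networks that pool after every layer (Proposition 1).
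- We construct matching networks of depth three for every readout width (Theorem 2).
- We show that continuous and discrete IDs are not interchangeable. On one task, the smoothness they require differs exponentially (Proposition 3).

## 2 RELATED WORKS

**Theory of GNNs.** Universality with random IDs is due to Abboud et al. (2021), and Gonon et al. (2026) add approximation rates. Grohe (2023) relates such networks, at polynomial size and weight, to threshold circuits. Soeteman et al. (2026) prove collapse results for continuous networks that must be correct for every assignment of distinct IDs. We allow a constant probability of error.

Besides (Anonymous), the closest work is Nerem et al. (2026). They quantize the IDs of uniformly Lipschitz networks to finitely many colors and deduce that these networks are not universal across graph sizes. They also show that two random colors can beat any fixed level of WL. Their obstruction is a collision of colors. The number of colors is exponential in the ID dimension $d$, so this obstruction disappears when $d\gg\log n$. Ours holds for every $d$ and applies to every WL-equivalent pair.

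Width lower bounds are known from communication complexity (Loukas, 2020) and, for exact continuous representations of set functions, from topology (Wagstaff et al., 2019). Discretization turns a communication bound into a bound on $\log L$. No such argument gives our result, because our hardest task is solved by pooling a single integer (Proposition 3).

**Other related works.** The law of robustness of Bubeck et al. (2021) and Bubeck & Sellke (2021) also uses isoperimetry to trade size against smoothness. It concerns fitting noisy labels and counts parameters, whereas we leave the number of parameters unrestricted.

Our proof borrows three techniques. Bounding a characteristic function by conditioning on all but a separated set of sites is standard in local limit theorems (Dobrushin & Tirozzi, 1977). Reading Taylor coefficients as subgraph counts comes from the interpolation method (Barvinok, 2016; Patel & Regts, 2017). Band-limited smoothing is used in pseudorandomness (Diakonikolas et al., 2010). The graphs in Theorem 2 follow Cai et al. (1992) and Atserias & Dawar (2019), and it is folklore that an ordering of the nodes reveals their parity.

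## 3 BACKGROUND, MOTIVATION, AND PROBLEM FORMULATION

### 3.1 Graph Neural Networks (GNNs)

Graphs are finite and simple, with maximum degree at most $\Delta\ge2$. A *site* is a node or an edge, and each site $s$ has an attribute $x_s\in\mathbb R^d$. A GNN of depth $k\ge1$ sets $h_v^{(0)}=x_v$ and computes

$$h_v^{(\ell)}=\Phi_\ell\Big(h_v^{(\ell-1)}+\sum_{u\sim v}\Psi_\ell\big(h_u^{(\ell-1)},x_{uv}\big)\Big),\qquad S(G)=\sum_v h_v^{(k)},\qquad h(G)=\Phi(S(G)).\tag{1}$$

The *readout width* is the dimension $m$ of $S(G)$. All other dimensions are arbitrary. We assume that each $h_v^{(k)}$ is a Lipschitz function of the attributes, with any constant. Norms are Euclidean, and $C,c>0$ denote absolute constants that may change from line to line.

### 3.2 Random Attribute Perturbations and Smoothness

We use the noise model of (Anonymous). Each site has a noiseless attribute $\mu_s$, and the network receives

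$$x_s=\mu_s+\frac{\sigma_s}{\sqrt d}Z_s,$$

where the $Z_s$ are independent standard Gaussian vectors in $\mathbb R^d$. Here $\sigma_s=\sigma_n$ for nodes and $\sigma_s=\sigma_e$ for edges. The resulting random output is $h_{\rm pert}(G)$.

**Definition 1.** Let $\mathrm{Lip}_s(S)$ be the Lipschitz constant of $S(G)$ in $x_s$, uniformly over the other attributes. The *smoothness* of the network on $G$ is
$$\mathrm{Lip}(\Phi)\cdot\max_s\ \sigma_s\,\mathrm{Lip}_s(S).$$

This quantity does not change when the attributes or the pooled vector are rescaled. It measures the effect of one attribute, so it does not grow with the size of the graph for a fixed network with Lipschitz layers.

### 3.3 Graph Classifiers and WL Dimension

Write $G\equiv_K H$ if $G$ and $H$ have the same number of induced copies of every graph on at most $K$ nodes, where copies must respect the noiseless attributes.

Two graphs are *$K$-WL-equivalent* if Duplicator wins the bijective $K$-pebble game on them (Hella, 1996). Other conventions shift $K$ by one. Playing $K$ rounds gives a bijection between $K$-tuples of nodes that preserves induced subgraphs. Hence $K$-WL-equivalence implies $G\equiv_KH$.

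A graph classifier $f$ assigns $\pm1$ to isomorphism classes of graphs. Its *WL dimension* exceeds $K$ if it separates two $K$-WL-equivalent graphs.

**Definition 2.** A GNN *computes* $f$ if $\mathbb P\big(f(G)\,h_{\rm pert}(G)\ge1\big)\ge2/3$ for every $G$ in the domain of $f$.

The margin fixes the scale. Without it, shrinking $\Phi$ would make any network arbitrarily smooth.

## 4 MAIN RESULT

**Theorem 1.** *Let $G,H$ have maximum degree at most $\Delta$, and consider a GNN of depth $k$ with the following properties.*

- *[readout] The readout width is $m$, and $\Phi$ takes values in $[-1,1]$.*
- *[smoothness] The smoothness on $G$ and on $H$ is at most $L$, where $L>0$.*

*Let $0<\delta\le1$. If $G\equiv_KH$, in particular if $G$ and $H$ are $K$-WL-equivalent, and*

$$K\ \ge\ \Delta^{Ck}\;m\Big(1+\frac{L\sqrt m}{\delta}\Big)\log^{3/2}\frac{2m(1+L)}{\delta},\tag{2}$$

*then $|\mathbb E\,h_{\rm pert}(G)-\mathbb E\,h_{\rm pert}(H)|\le\delta$.*

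The proof is in Appendix B. It is a local limit theorem without a non-degeneracy assumption. The pooled vector may fluctuate by $\sqrt n$ in some directions and be Poisson-like or deterministic in others, while the readout inspects it at unit scale.

**Remark 1.** The proof uses only two facts about the network. Each $h_v^{(k)}$ is an isomorphism-invariant function of the radius-$k$ ball around $v$, with its attributes $\mu_s$ and noise $Z_s$. In addition, $\mathrm{Lip}(\Phi)\|\partial S/\partial Z_s\|_F\le L$. The theorem therefore covers other aggregators, local attention, and IDs concatenated to noiseless attributes. It also covers IDs that are Lipschitz images of Gaussians, such as uniform IDs on a cube.

### 4.1 The Law of Robustness

**Corollary 1.** *If a GNN of depth $k$, readout width $m$ and smoothness at most $L$ computes a classifier of WL dimension greater than $K\ge2$, then*

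$$L\ \ge\ \frac{K}{\Delta^{Ck}\,(m\log K)^{3/2}}-\frac1{\sqrt m}.$$

*Proof.* The claim is trivial if $L\ge K$ or $m\ge K$. Otherwise, clip $\Phi$ to $[-1,1]$. The expected outputs on some $K$-WL-equivalent pair then differ by at least $2/3$. So (2) fails for $\delta=1/2$, and the logarithm in (2) is $O(\log K)$. ∎

### 4.2 Optimality

**Theorem 2.** *For all integers $m\ge1$ and $t\ge2$, and every $\sigma_n>0$, there are graphs $G,H$ and a GNN with the following properties.*

- *[graphs] Both graphs have $n=\Theta(mt)$ nodes and maximum degree $O(1)$. Their attributes have dimension $O(\log n)$ and norm $O(\sigma_n)$. They are $\lfloor cn\rfloor$-WL-equivalent.*
- *[network] The GNN has infinitely differentiable layers, depth $3$, readout width $m$, and smoothness at most $Cn\sqrt{\log n}/m^{3/2}$.*
- *[accuracy] It outputs $+1$ on $G$ and $-1$ on $H$, each with probability at least $0.98$.*

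The proof is in Appendix C. Together with Corollary 1, it shows that the least smoothness needed to separate these graphs at any constant depth $k\ge 3$ is

$$L=\tilde\Theta\big(n/m^{3/2}\big)\qquad\text{for all } 1\le m\le n/\mathrm{polylog}(n).$$

### 4.3 Readouts in Every Layer

Networks with a virtual node, and those of Abboud et al. (2021), pool more than once. Suppose that after layer $\ell$ the network forms $y_\ell=\sum_vP_\ell(h_v^{(\ell)})\in\mathbb R^{m_\ell}$. Later layers receive $y_\ell$ as an extra argument, and the output is $\Phi(y_1,\dots,y_k)\in[-1,1]$. Put $m=\sum_\ell m_\ell$.

Freezing the extra arguments at a value $y\in\mathbb R^m$ gives a network without intermediate pooling. Call its pooled vector $S(G;y)$. We assume that its node embeddings are Lipschitz, and that the following hold for all $y$ and all attribute values.

- We have $\sigma_s\mathrm{Lip}_s(S(G;y))\le L_1$ for every site $s$.
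- Adding $\zeta\in\mathbb R^m$ to the pooled values during the forward pass changes the output by at most $L_2\|\zeta\|$.
- We have $L_2\|S(G;y)\|\le W$.

**Proposition 1.** *On $n$-node graphs, Theorem 1 holds for these networks with $L=L_1L_2$, after multiplying the argument of the logarithm in (2) by $n(1+W)$.*

## 5 APPLICATIONS OF THE DERIVED BOUND

The first application concerns standard networks, such as ReLU networks with bounded spectral norms.

**Proposition 2.** *Suppose that $\sigma_n,\sigma_e\le1$ and that all maps in (1) are $\beta$-Lipschitz, with $\beta\ge1$. Every classifier that the network computes, on graphs of any size, has WL dimension at most $(\beta\Delta)^{Ck}(m\log 2m)^{3/2}$.*

For example, if $\beta=O(1)$ and $m\le n^{0.6}$, separating a pair from Theorem 2 takes depth $\Omega(\log n)$, whatever the hidden width.

The second application isolates the source of the obstruction.

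**Proposition 3.** *The pair given by Theorem 2 for $m=1$ is separated with probability at least $0.98$, at depth $3$ and readout width $1$, in each of the following settings.*

1. *The perturbations are Gaussian, and the network may use one hard threshold.*
2. *The coordinates of the $Z_s$ are independent random signs, and the smoothness is $O(\sqrt{\log n})$.*

**Table 1:** Separating the $n$-node pair of Proposition 3 at constant depth with a scalar readout.

| IDs | Network | Smoothness |
|---|---|---|
| Gaussian | Lipschitz | $\tilde\Theta(n)$ is necessary and sufficient |
| Gaussian | one hard threshold | solvable, but discontinuous |
| Random signs | Lipschitz | $O(\sqrt{\log n})$ is sufficient |

So a narrow readout, a smooth network and continuous IDs are harmful only in combination on this task. Propositions 1–3 are proved in Appendix D.

## 6 CONCLUSION

Smooth GNNs with continuous random IDs lie inside the WL hierarchy, at level $\tilde O(m+Lm^{3/2})$, and this level is attained. Two limits of the result should be noted. The smoothness is a product of two Lipschitz constants and can exceed the end-to-end gradient. Also, the factor $\Delta^{Ck}$ is not optimized, and it makes the bound empty once it reaches the size of the graph.

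## REFERENCES

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

Anonymous. On the effect of input perturbations for graph neural networks. Manuscript under double-blind review.

A. Atserias and A. Dawar. Definable inapproximability: new challenges for Duplicator. *J. Logic Comput.*, 2019.

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck, Y. Li, and D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.

S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

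I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

R. Dobrushin and B. Tirozzi. The central limit theorem and the problem of equivalence of ensembles. *Comm. Math. Phys.*, 1977.

J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

M. Grohe. The descriptive complexity of graph neural networks. *LICS*, 2023.

L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

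R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

A. Soeteman, M. Benedikt, M. Grohe, and B. ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.

E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

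## A LOCALITY AND SUBGRAPH COUNTS

For a site or a tuple of sites $\mathbf s$, let $V_r(\mathbf s)$ be the set of nodes within distance $r$ of an endpoint of $\mathbf s$. A node is its own endpoint. A quantity attached to $\mathbf s$ is *$r$-local* if it is an isomorphism-invariant function of the induced attributed subgraph $G[V_r(\mathbf s)]$ with $\mathbf s$ marked. A random $r$-local quantity may also use the independent random variables attached to the sites of that subgraph.

**Lemma 1.** *Let $F(G,\mathbf s)$ be a deterministic $r$-local function of $j$-tuples of sites. Suppose that $G\equiv_KH$ and that $|V_r(\mathbf s)|\le K$ for all $j$-tuples in both graphs. Then $\sum_{\mathbf s}F(G,\mathbf s)=\sum_{\mathbf s}F(H,\mathbf s)$.*

*Proof.* Extend $F$ by zero to isomorphism types on which it is undefined. For a node set $X$, put $F_{\mathbf s}(X)=F(G[X],\mathbf s)$ if $X$ contains the endpoints of $\mathbf s$, and $F_{\mathbf s}(X)=0$ otherwise. This depends only on $X\cap V_r(\mathbf s)$. Hence the Möbius transform
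$$\hat F_{\mathbf s}(X)=\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}F_{\mathbf s}(X')$$
vanishes unless $X\subseteq V_r(\mathbf s)$. It follows that
$$\sum_{\mathbf s}F(G,\mathbf s)=\sum_{|X|\le K}\ \sum_{\mathbf s}\hat F_{\mathbf s}(X).$$
The inner sum depends only on the isomorphism type of $G[X]$. ∎

Call two distinct sites $s,s'$ *linked* if $V_{2k}(s)\cap V_{2k}(s')\neq\emptyset$. In that case $V_{2k}(s')\subseteq V_{6k+1}(s)$. Put $B=\Delta^{6k+4}$. Since $|V_r(s)|\le2\Delta^{r+1}$, we have $|V_{6k+1}(s)|\le B$, and each site is linked to fewer than $B$ others. So the sites split into $B$ classes, each consisting of pairwise unlinked sites.

Random $2k$-local quantities at pairwise unlinked sites are independent. Hölder's inequality over the $B$ classes therefore gives, for nonnegative $2k$-local $W_s$,

$$\mathbb E\prod_sW_s\le\prod_s\big(\mathbb E\,W_s^B\big)^{1/B}.\tag{3}$$

We also use three standard inequalities. For a Lipschitz function $g$ of a standard Gaussian vector,

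$$\mathrm{Var}\,g\le\mathbb E\|\nabla g\|^2,\qquad \mathbb E|g-\mathbb Eg|\le\sqrt{\pi/2}\;\mathbb E\|\nabla g\|.\tag{4}$$

If $\mathbb E_s$ denotes expectation over $Z_s$ alone, the Efron–Stein inequality states that $\mathrm{Var}\,g\le\sum_s\mathbb E(g-\mathbb E_sg)^2$. See Pisier (1986) for the second inequality in (4), and Boucheron et al. (2013) for the other two.

## B PROOF OF THEOREM 1

We compare the characteristic functions of the two pooled vectors. At each frequency, either both are small, or isoperimetry forces them to be nearly determined by subgraph counts. A small auxiliary noise restricts the frequencies that matter.

### B.1 Normalization and Notation

It suffices to prove the conclusion with $5\delta$ in place of $\delta$. We may assume that $\Phi$ is not constant. Rescale the final embeddings, and compensate in $\Phi$, so that $\mathrm{Lip}(\Phi)=\delta$. Put $\lambda=L/\delta$ and

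$$A_s=S-\mathbb E_sS\in\mathbb R^m,\qquad J_s=\partial S/\partial Z_s\in\mathbb R^{m\times d}.$$

Only nodes $v\in V_k(s)$ contribute to $A_s$ and $J_s$, so both are $2k$-local. The matrix $J_s$ has $d$ columns and operator norm at most $\lambda/\sqrt d$, so $\|J_s\|_F\le\lambda$.

Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. This function is convex and satisfies
$$\psi(x)\le\min(x^2,2|x|),\qquad \psi(x+x')\le2\psi(x)+2\psi(x').$$

For a frequency $\xi\in\mathbb R^m$, put $\chi_G(\xi)=\mathbb Ee^{i\langle\xi,S(G)\rangle}$, $Y_s=\langle\xi,A_s\rangle$, and $\varepsilon_s=1-|\mathbb E_se^{iY_s}|$. Define

$$\mathcal E(\xi)=\sum_s\mathbb E\,\varepsilon_s,\qquad I(\xi)=\sum_s\mathbb E\,\psi(Y_s),\qquad \Gamma=\mathrm{Id}+\sum_s\mathbb E\,A_sA_s^{\top}.$$

Condition (2) gives $K\ge B$. By Lemma 1, the quantities $\mathcal E$, $I$, $\Gamma$ and $\mathbb ES$ are the same for $G$ and $H$. By the Efron–Stein inequality, $\mathrm{Cov}(S)\preceq\Gamma-\mathrm{Id}$ for both graphs.

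### B.2 Isoperimetry at One Site

The next lemma says that a Lipschitz function of a Gaussian vector that is nearly constant modulo $2\pi$ is nearly constant. It is the only step that fails for discrete IDs.

**Lemma 2.** *Let $R,\Lambda\ge1$. Let $Y$ be an $R$-Lipschitz function of a standard Gaussian vector with $\mathbb EY=0$, and put $\varepsilon=1-|\mathbb Ee^{iY}|$. Then*

$$\mathbb EY^2\le CR^2\varepsilon,\qquad \mathbb E\psi(Y)\le C\Lambda\varepsilon+CR\;\mathbb E\big[\min(1,Y^2)\,\mathbf 1\{\|\nabla Y\|>\Lambda\}\big].$$

*Proof.* Choose $a$ with $\mathbb E\cos(Y-a)=1-\varepsilon$, and let $\omega(x)=\mathrm{dist}(x,a+2\pi\mathbb Z)$. Since $1-\cos\omega\ge2\omega^2/\pi^2$, we have $\mathbb E\,\omega(Y)^2\le C\varepsilon$.

The circle $\mathbb R/2\pi\mathbb Z$ contains an arc of length $1$ at distance at least $1$ from both $0$ and $a$. Let $r:\mathbb R\to\mathbb R$ satisfy $r(a)=a$, where $r'$ is a continuous $2\pi$-periodic function supported on this arc, with $0\le r'\le C$ and integral $2\pi$ over a period. Then $x-r(x)$ is periodic and Lipschitz, and it vanishes at $a$. Consequently

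$$|x-r(x)|\le C\omega(x),\qquad r'(x)\le C\min\big(1,\,x^2,\,\omega(x)^2\big).$$

Write $Y=Y_1+Y_2$, where $Y_2=r(Y)-\mathbb Er(Y)$. Then $Y_1$ is the centered version of $Y-r(Y)$, so $\mathbb EY_1^2\le C\varepsilon$. By (4),

$$\mathbb EY_2^2\le\mathbb E\big[r'(Y)^2\|\nabla Y\|^2\big]\le CR^2\varepsilon,$$

which proves the first claim. Again by (4), splitting according to whether $\|\nabla Y\|\le\Lambda$,

$$\mathbb E|Y_2|\le C\,\mathbb E\big[r'(Y)\|\nabla Y\|\big]\le C\Lambda\varepsilon+CR\,\mathbb E\big[\min(1,Y^2)\mathbf 1\{\|\nabla Y\|>\Lambda\}\big].$$

The second claim follows from $\psi(Y)\le2Y_1^2+4|Y_2|$. ∎

### B.3 Comparing the Characteristic Functions

Fix $\xi$, and write $g=\langle\xi,S\rangle$.

**Lemma 3.** *Both $|\chi_G(\xi)|$ and $|\chi_H(\xi)|$ are at most $\exp(-\mathcal E(\xi)/B)$.*

*Proof.* Choose a class $U$ of pairwise unlinked sites with $\sum_{s\in U}\mathbb E\varepsilon_s\ge\mathcal E/B$. No node embedding depends on two sites of $U$. Given the noise outside $U$, the variable $g$ is therefore a sum of functions of the individual $Z_s$, $s\in U$. So the conditional expectation of $e^{ig}$ has modulus $\prod_{s\in U}(1-\varepsilon_s)$. The variables $\varepsilon_s$, $s\in U$, are independent. Hence
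$$|\mathbb Ee^{ig}|\le\prod_{s\in U}(1-\mathbb E\varepsilon_s)\le e^{-\mathcal E/B}.\qquad∎$$

**Lemma 4.** *We have $|\chi_G(\xi)-\chi_H(\xi)|\le2\exp\big(CB^2I(\xi)-K/B^2\big)$.*

*Proof.* We make the following construction in each graph.

*Local increments.* Give each site an independent uniform time $\tau_s\in[0,1]$. Let $D_s$ be obtained from $Y_s$ by integrating out every $Z_{s'}$ with $\tau_{s'}>\tau_s$. Given the times, these are the martingale increments of $g$, so
$$\sum_sD_s=g-\mathbb Eg.$$
Each $D_s$ is $2k$-local and has mean zero. Put $\iota_s=\mathbb E\psi(D_s)$. By Jensen's inequality, $\sum_s\iota_s\le I$.

Call $s$ *large* if $|D_s|>1/B$. Put $T_s=0$ if $s$ is large, and $T_s=D_s$ otherwise. For $|x|>1/B$ we have $1\le B^2\psi(x)$ and $|x|\le B\psi(x)$. Using $\mathbb ED_s=0$, we get

$$\mathbb P(s\text{ is large})\le B^2\iota_s,\qquad|\mathbb ET_s|\le B\iota_s,\qquad\mathbb ET_s^2\le\iota_s.\tag{5}$$

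A *cluster* is a connected component of the set of large sites under the link relation. For a cluster $\mathcal C$, put $D_{\mathcal C}=\sum_{s\in\mathcal C}D_s$. Define the entire function

$$Q_G(z)=\mathbb E\Big[e^{iz\sum_sT_s}\prod_{\mathcal C}\big(1+z^{|\mathcal C|}(e^{iD_{\mathcal C}}-1)\big)\Big].$$

Then $\chi_G(\xi)=e^{i\mathbb Eg}Q_G(1)$, and $\mathbb Eg$ is the same for both graphs.

*Taylor coefficients.* The coefficient of $z^j$ in $Q_G$ is

$$\sum_{a=0}^j\frac{i^a}{a!}\sum_{s_1,\dots,s_a}\ \sum_{|U|=j-a}\mathbb E\Big[T_{s_1}\cdots T_{s_a}\,\mathbf 1\{U\text{ is a union of clusters}\}\prod_{\mathcal C\subseteq U}(e^{iD_{\mathcal C}}-1)\Big].$$

A set $U$ is a union of clusters exactly when its sites are large and no other site linked to $U$ is large. In that case these clusters are the connected components of $U$. So the coefficient is a sum over $j$-tuples of sites of a $(6k+1)$-local function. By Lemma 1, the coefficients of $Q_G$ and $Q_H$ agree for all $j\le K/B$.

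*Growth.* Let $|z|=e^{1/B}\le2$. Let $N_1$ be the number of clusters and $N_2$ the number of large sites. The factor belonging to $\mathcal C$ has modulus at most $3e^{|\mathcal C|/B}$. Put $\theta=-3\,\mathrm{Im}\,z\in[-6,6]$. Hölder's inequality gives

$$|Q_G(z)|^3\le\mathbb Ee^{\theta\sum_sT_s}\cdot\mathbb E\,27^{N_1}\cdot\mathbb Ee^{3N_2/B}.$$

We bound the three factors in turn.

1. Since $|\theta BT_s|\le6$, (5) gives $\mathbb Ee^{\theta BT_s}\le1+6B|\mathbb ET_s|+CB^2\mathbb ET_s^2\le e^{CB^2\iota_s}$. By (3), the first factor is at most $e^{CBI}$.
2. Expand $27^{N_1}=(1+26)^{N_1}$ over sets of clusters, and pick one site from each cluster. This shows that $27^{N_1}\le\sum_U26^{|U|}\mathbf 1\{\text{all sites of }U\text{ are large}\}$, where $U$ ranges over sets of pairwise unlinked sites. By independence and (5), the second factor is at most $\prod_s(1+26B^2\iota_s)\le e^{26B^2I}$.
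3. By (3) and (5), the third factor is at most $\prod_s(1+e^3B^2\iota_s)^{1/B}\le e^{CBI}$.

The same bounds hold for $H$. Thus $|Q_G-Q_H|\le2e^{CB^2I}$ on the circle $|z|=e^{1/B}$. With $j_0=\lfloor K/B\rfloor+1$, the function $(Q_G-Q_H)/z^{j_0}$ is entire. The maximum principle bounds its modulus at $z=1$ by $2e^{CB^2I-j_0/B}$. ∎

**Lemma 5.** *Let $\Lambda',M\ge1$. If $I(\xi)\le\Lambda'(\mathcal E(\xi)+1)$ and $K\ge CB^5\Lambda'M$, then $|\chi_G(\xi)-\chi_H(\xi)|\le2e^{-M}$.*

*Proof.* If $\mathcal E\ge BM$, apply Lemma 3. Otherwise $I\le2B\Lambda'M$, and Lemma 4 applies. ∎

### B.4 Band-Limited Noise Adapted to the Network

Smoothing at unit scale in $\mathbb R^m$ leaves frequencies of norm about $m$. For these, $\|J_s^\top\xi\|$ can be as large as $\lambda m$, but for a typical direction it is only about $\lambda\sqrt m$. The following noise keeps only the typical directions. This step is responsible for the optimal exponent $3/2$.

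**Lemma 6.** *Let $p\ge2$. Let $\nu$ be a measure of mass at most $m$ on matrices $J\in\mathbb R^{m\times d}$ with $\|J\|_F\le\lambda$. There is a random vector $\zeta\in\mathbb R^m$ with an even density and $\mathbb E\|\zeta\|^2\le1$, whose characteristic function vanishes outside the set $\Omega$ of those $\xi$ with*

$$\|\xi\|\le25m\qquad\text{and}\qquad\nu\big\{J:\|J^\top\xi\|>70\lambda\sqrt{mp}\big\}\le me^{-p}.$$

*Proof.* Define the norm

$$\|\xi\|_*=\max\Big\{\frac{\|\xi\|}{\sqrt m},\ \frac1{\lambda\sqrt p}\Big(\frac1m\int\|J^\top\xi\|^p\,d\nu\Big)^{1/p}\Big\}.$$

It satisfies $\|\xi\|_*\le\|\xi\|$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$, with density $\varphi$. Minkowski's inequality in $L^{p/2}$, applied to the sum over the columns of $J$, gives $(\mathbb E\|J^\top\gamma\|^p)^{1/p}\le\sqrt p\,\|J\|_F$. Hence $\mathbb E\|\gamma\|_*\le2$, and $\mathbb P(\|\gamma\|_*\le4)\ge1/2$.

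Put
$$u(\xi)=\sqrt{\varphi(\xi)}\cdot\min\{1,(5-\|\xi\|_*)_+\}.$$
The second factor is $1$-Lipschitz. Therefore $\int u^2\ge1/2$ and $\int\|\nabla u\|^2\le m/2+2\le3m$.

Let $\zeta_0$ have density proportional to $|\hat u|^2$, which is even because $u$ is real. By Plancherel's theorem,
$$\mathbb E\|\zeta_0\|^2=\frac{\int\|\nabla u\|^2}{\int u^2}\le6m.$$
The characteristic function of $\zeta_0$ is the normalized autocorrelation of $u$, so it vanishes when $\|\xi\|_*>10$.

Take $\zeta=\zeta_0/\sqrt{6m}$. Its characteristic function vanishes unless $\|\xi\|_*\le25\sqrt m$. This inequality implies both conditions defining $\Omega$, the second by Markov's inequality and $25e<70$. ∎

### B.5 Final Step of the Proof

Set
$$R=25m(1+\lambda),\qquad p=\log(mR^3),\qquad\Lambda=1+70\lambda\sqrt{mp}.$$
Using the graph $G$, define

$$\nu(\mathcal A)=\sum_s\mathbb E\big[A_s^\top\Gamma^{-1}A_s\;\mathbf 1\{J_s\in\mathcal A\}\big].$$

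Its mass is $\mathrm{tr}(\mathrm{Id}-\Gamma^{-1})\le m$, whatever the size of the graph. Take $\zeta$ and $\Omega$ from Lemma 6, with $\zeta$ independent of the perturbations.

Let $\xi\in\Omega$. As a function of $Z_s$, the variable $Y_s$ is centered and has gradient $J_s^\top\xi$, of norm at most $R$. Apply Lemma 2 conditionally on the other sites, take expectations, and sum over $s$. The first claim of the lemma gives

$$\xi^\top\Gamma\xi=\|\xi\|^2+\sum_s\mathbb EY_s^2\le CR^2(\mathcal E+1).\tag{6}$$

By Cauchy–Schwarz, $Y_s^2\le(\xi^\top\Gamma\xi)\,A_s^\top\Gamma^{-1}A_s$. So the second claim, together with (6), gives

$$I\le C\Lambda\mathcal E+CR\,(\xi^\top\Gamma\xi)\,me^{-p}\le C\Lambda(\mathcal E+1).$$

Let $M\ge1$, and suppose that $K\ge CB^5\Lambda M$. By Lemma 5, $|\chi_G-\chi_H|\le2e^{-M}$ on $\Omega$. By Lemma 3 and (6), we also have on $\Omega$

$$|\chi_G(\xi)-\chi_H(\xi)|\le2\exp\Big(1-\frac{\xi^\top\Gamma\xi}{CBR^2}\Big).$$

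Let $p_G$ and $p_H$ be the densities of $S(G)+\zeta$ and $S(H)+\zeta$. Multiply the last two bounds and integrate. Plancherel's theorem gives

$$\|p_G-p_H\|_2^2\le e^{-M}(CBR^2)^{m/2}(\det\Gamma)^{-1/2}.$$

Both densities have mean $\mathbb ES$ and covariance at most $\Gamma$. By Markov's inequality, each gives mass at least $1-\delta$ to the ellipsoid
$$\{x:(x-\mathbb ES)^\top\Gamma^{-1}(x-\mathbb ES)\le m/\delta\},$$
whose volume is at most $(C/\delta)^{m/2}(\det\Gamma)^{1/2}$. Apply Cauchy–Schwarz on this ellipsoid. The determinants cancel, and

$$\|p_G-p_H\|_1\le2\delta+e^{-M/2}(CBR^2/\delta)^{m/4}.$$

This is at most $3\delta$ for $M=Cm\log(BR/\delta)$. Since $|\Phi|\le1$ and $\mathrm{Lip}(\Phi)=\delta$,

$$|\mathbb E\Phi(S(G))-\mathbb E\Phi(S(H))|\le2\delta\,\mathbb E\|\zeta\|+\|p_G-p_H\|_1\le5\delta.$$

Finally, (2) implies $K\ge CB^5\Lambda M$ for these values of $B$, $\Lambda$ and $M$. ∎

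## C PROOF OF THEOREM 2

### C.1 A System of Parity Equations

We use two standard facts about expanders (Hoory et al., 2006; Sipser & Spielman, 1996). There are absolute constants $D\ge2$, $m_0$ and $0<\alpha<1$ such that the following hold.

- For every $t\ge2$, there is a graph on $[t]$ of maximum degree at most $D$ in which every set of at most $t/2$ vertices has at least as many outgoing edges as vertices.
- For every $m\ge m_0$, there is a family $\mathcal F$ of at most $m/2$ subsets of $[m]$ with two properties. Each set has at most $D$ elements, and each element lies in at most $D$ sets. For every $X\subseteq[m]$ with $|X|\le\alpha m$, at least $|X|$ members of $\mathcal F$ meet $X$ in exactly one element.

For $m=1$, the empty family has these properties. For $1<m<m_0$, use the construction for $m=1$ and pad the pooled vector with zeros. So we may assume that $\mathcal F$ exists.

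We build equations over $\mathbb F_2$ indexed by $(i,j)\in[m]\times[t]$, and call $i$ the *row* of the equation. There are two kinds of variables.

- For each $i$ and each edge $\{j,j'\}$ of the expander, a *row variable* occurs in the equations $(i,j)$ and $(i,j')$.
- For each $j$ and each $F\in\mathcal F$, a *column variable* occurs in the equations $(i,j)$ with $i\in F$.

Each equation has between $1$ and $2D$ variables, and each variable occurs in at most $D$ equations. For a set $U$ of equations, let $\partial U$ be the set of variables occurring an odd number of times in $U$. With $\kappa=2D+2$, we claim that

$$|U|\le\alpha mt/2\quad\Longrightarrow\quad|U|\le\kappa|\partial U|.\tag{7}$$

Let $X$ be the set of rows of which $U$ contains more than half, so that $|X|\le\alpha m$. Put $U'=X\times[t]$. The row variables give $|U\triangle U'|\le|\partial U|$. The column variables give
$$|U'|\le|\partial U'|\le|\partial U|+2D|U\triangle U'|.$$
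Since $|U|\le|U'|+|U\triangle U'|$, (7) follows.

Let $\mathcal C\subseteq\mathbb F_2^m$ be the span of the indicator vectors of the members of $\mathcal F$. It has at most $2^{m/2}$ elements, and a Hamming ball of radius $m/10$ has at most $2^{0.47m}$. So some $\bar b\in\mathbb F_2^m$ has Hamming distance at least $m/10$ from $\mathcal C$. Define right-hand sides by $b_{(i,1)}=\bar b_i$ and $b_{(i,j)}=0$ for $j>1$.

### C.2 The Graphs and Their WL-Equivalence

The graph $G_b$ has two adjacent nodes $(y,0)$ and $(y,1)$ for each variable $y$. For each equation $q$, it has a node $(q,a)$ for each assignment $a$ to the variables of $q$ with sum $b_q$. This node is adjacent to $(y,a_y)$ for every variable $y$ of $q$. Let $G=G_0$, with all right-hand sides zero, and let $H=G_b$. Both have bounded degree and the same number $n=\Theta(mt)$ of nodes.

Write $\sigma=\sigma_n$, and let $d=\lceil2\log(100n)\rceil$. By a volume argument, the ball of radius $12\sigma$ in $\mathbb R^d$ contains $2^d\ge m+1$ points at pairwise distance at least $6\sigma$. Choose such points $\mu^0,\dots,\mu^m$. Variable nodes get the attribute $\mu^0$, and equation nodes in row $i$ get $\mu^i$. All edges get the same attribute, which the network ignores.

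Call an assignment $z$ to a set $X$ of variables *good* if
$$\sum_{y\in\partial U}z_y=\sum_{q\in U}b_q\qquad\text{whenever }|U|\le\alpha mt/4\text{ and }\partial U\subseteq X.$$
The empty assignment is good by (7), and restrictions of good assignments are good.

If $|X|+1\le\alpha mt/(4\kappa)$, a good assignment on $X$ extends to any further variable $y$. Indeed, by (7), the sets $U$ with $|U|\le\alpha mt/4$ and $\partial U\subseteq X\cup\{y\}$ are closed under symmetric difference. So all such sets with $y\in\partial U$ prescribe the same value of $z_y$.

Now let $1\le K\le\alpha mt/(8D\kappa)$. In the $K$-pebble game, Duplicator maintains a good assignment $z$ to the variables belonging to the pebbled nodes. The pebbled nodes are matched by the shifts
$$(y,a)\mapsto(y,a+z_y),\qquad(q,a)\mapsto(q,a+z).$$
Goodness for $U=\{q\}$ shows that the second shift maps the nodes of $q$ in $G$ bijectively to those in $H$.

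When a pair of pebbles is lifted, Duplicator restricts $z$ to the variables still in use. Separately for each variable and each equation, she chooses a good extension to the variables involved and shifts the corresponding nodes. This defines a bijection from $G$ to $H$. Once Spoiler places the pebbles, she keeps the extension used for the chosen node. Shifts by one common assignment preserve equality, adjacency and attributes. So Duplicator wins, and $G$ and $H$ are $\lfloor cn\rfloor$-WL-equivalent.

### C.3 The Network

For an assignment $z$ to all variables, let $s(z)\in\mathbb Z^m$ count the satisfied equations in each row. Modulo $2$, the row variables cancel and the column variables contribute an element of $\mathcal C$. So, for the right-hand side $b$, the vector $s(z)$ lies in

$$\mathcal P_b=\{x\in\mathbb Z^m:\ x\bmod2\in t\mathbf 1+\bar b+\mathcal C\}.$$

For the right-hand side zero, it lies in the set $\mathcal P_0$ defined with $0$ in place of $\bar b$. These two sets are at Euclidean distance at least $\sqrt{m/10}>0.3\sqrt m$. The network uses the IDs to choose $z$ and then approximates $s(z)$.

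Let $\phi_0,\dots,\phi_m:\mathbb R^d\to[0,1]$ be smooth $(C/\sigma)$-Lipschitz functions, where $\phi_i=1$ within distance $2\sigma$ of $\mu^i$ and $\phi_i=0$ at distance $3\sigma$ or more. At each point, at most one of them is nonzero. Let $\theta:\mathbb R\to[0,1]$ be a fixed smooth function that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $\eta=c/(t\sqrt d)\le 1$. The three layers compute

$$r_v=\phi_0(x_v)\,\frac{(x_v-\mu^0)_1}{\sigma},\qquad w_v=\phi_0(x_v)\,\theta\Big(\frac{r_v-\sum_{u\sim v}r_u}{\eta}\Big),$$

$$h_v^{(3)}=\big(\phi_1(x_v),\dots,\phi_m(x_v)\big)\;\theta\Big(\sum_{u\sim v}(w_u-1)\Big).$$

This has the form (1). The first layer sends no messages, and later messages are written into coordinates that the previous layer set to zero. Degrees are bounded and the factor $1/\eta$ occurs once, so $\sigma\,\mathrm{Lip}_v(S)\le C/\eta$.

Since $\mathbb P(\|Z_v\|>2\sqrt d)\le e^{-d/2}$, with probability at least $0.99$ every node attribute is within $2\sigma$ of its mean. On this event, $r_v=(Z_v)_1/\sqrt d$ at variable nodes and $r_v=0$ elsewhere.

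Let $z_y$ indicate which of the two nodes of $y$ has the larger value of $(Z_v)_1/\sqrt d$. Call $y$ *undecided* if the two values differ by less than $\eta$, which has probability at most $\eta\sqrt d$. Call a row *spoiled* if one of its equations contains an undecided variable. The expected number of spoiled rows is at most $2Dmt\,\eta\sqrt d$. If $c$ is small enough, then with probability at least $0.99$ at most $m/100$ rows are spoiled.

Assume that both events hold. If $y$ is not undecided, then $w_{(y,a)}=\mathbf 1\{a=z_y\}$. So $S_i=s(z)_i$ for every unspoiled row $i$. In a spoiled row, $S_i$ is within $1$ of an integer with the same parity as $s(z)_i$. Thus $S(G)$ is within $0.1\sqrt m$ of $\mathcal P_0$. Likewise $S(H)$ is within $0.1\sqrt m$ of $\mathcal P_b$, and hence at distance at least $0.2\sqrt m$ from $\mathcal P_0$.

By mollifying a piecewise linear function of $\mathrm{dist}(\cdot,\mathcal P_0)$, we obtain a smooth $(C/\sqrt m)$-Lipschitz readout $\Phi:\mathbb R^m\to[-1,1]$. It equals $+1$ at distance at most $0.1\sqrt m$ and $-1$ at distance at least $0.2\sqrt m$. The network is correct with probability at least $0.98$, and its smoothness is at most

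$$\frac{C}{\eta\sqrt m}\le\frac{Ct\sqrt d}{\sqrt m}\le\frac{Cn\sqrt{\log n}}{m^{3/2}}.\qquad∎$$

## D PROOFS OF THE PROPOSITIONS

**Proof of Proposition 1.** Rescale the pooled values so that $L_2=\delta$. With $\lambda=L/\delta$, every frozen network then satisfies $\|J_s\|_F\le\lambda$ and $\|S\|\le W/\delta$. There are at most $\Delta n$ sites. Put
$$R=25m(1+\lambda),\qquad p=\log(\Delta nmR),\qquad\Lambda=1+70k\lambda\sqrt{mp}.$$

The block $S_\ell(G;y)$ depends on $y$ only through $y_{<\ell}=(y_1,\dots,y_{\ell-1})$. For each $\ell$ with $m_\ell>0$, apply Lemma 6 in dimension $m_\ell$ to the law of $\partial S_\ell(G;y)/\partial Z_s$ at a uniformly random site $s$. Multiply the resulting vector by $\sqrt{m_\ell/m}$, and call its density $\rho_\ell(\cdot\mid y_{<\ell})$.

Run the network on either graph, adding noise with this density to the $\ell$-th pooled value. The total noise satisfies $\mathbb E\|\zeta\|^2\le1$, so the expected output moves by at most $\delta$. The noisy pooled values have joint density

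$$p_G(y)=\mathbb E\prod_\ell\rho_\ell\big(y_\ell-S_\ell(G;y)\mid y_{<\ell}\big),$$

and $p_H$ is given by the same formula with the same kernels.

Fix $y$. Then $p_G(y)$ is the density, at the point $y$, of the frozen vector $S(G;y)$ plus an independent noise. Wherever the characteristic function of that noise is nonzero, Lemma 6 gives $\|\xi_\ell\|\le25\sqrt{mm_\ell}$, and so $\|\xi\|\le25m$. With a union bound over the blocks, it also gives
$$\sum_s\mathbb P\big(\|J_s^\top\xi\|>\Lambda\big)\le\Delta nme^{-p}=1/R.$$
Lemma 2 now yields $I\le C\Lambda(\mathcal E+1)$ for the frozen network. If $K\ge CB^5\Lambda M$, then Lemma 5 and Fourier inversion give
$$|p_G(y)-p_H(y)|\le2e^{-M}(50m)^m.$$

Both densities give mass at least $1-\delta$ to the ball of radius $(W+1)/\delta$. So $\|p_G-p_H\|_1\le3\delta$ for $M=Cm\log(2m(1+W)/\delta)$. We conclude as in Section B.5. ∎

**Proof of Proposition 2.** Change one attribute by a vector of norm $a$, and let $e_\ell$ be the sum over all nodes of the norm of the change in $h_v^{(\ell)}$. Then
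$$e_0\le a,\qquad e_\ell\le\beta(1+\beta\Delta)e_{\ell-1}+2\beta^2a.$$
So the smoothness is at most $(\beta\Delta)^{Ck}$. Clip $\Phi$ to $[-1,1]$ and apply Theorem 1 with $\delta=1/2$. ∎

**Proof of Proposition 3.** We modify the network of Section C.3 with $m=1$.

For the first claim, replace $\theta$ in the definition of $w_v$ by $\mathbf 1\{\cdot>0\}$. When all attributes are within $2\sigma$ of their means, $S=s(z)$ almost surely.

For the second claim, every perturbation has norm exactly $\sigma$. Let $r_v=\phi_0(x_v)(x_v-\mu^0)/\sigma\in\mathbb R^d$. At variable nodes, this vector lies in $\{\pm d^{-1/2}\}^d$. Distinct pairs $(r,r')$ of such vectors are at distance at least $2/\sqrt d$. A sum of disjoint bump functions therefore gives a smooth $C\sqrt d$-Lipschitz function $\theta^*:\mathbb R^{2d}\to[0,1]$ that, on these pairs, indicates whether $r$ is lexicographically larger than $r'$. Put
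$$w_v=\phi_0(x_v)\,\theta^*\Big(r_v,\sum_{u\sim v}r_u\Big).$$
With probability at least $1-n2^{-d}\ge0.99$, the two nodes of every variable have different IDs. Then $S=s(z)$ for the assignment $z$ that selects the larger one. The smoothness is $O(\sqrt d)=O(\sqrt{\log n})$. ∎
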